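\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}

\newenvironment{algbox}{\begin{tcolorbox}[colback=white,arc=0pt,boxrule=1pt,left=4pt,right=4pt]}{\end{tcolorbox}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Os}{O^{\star}}
\newcommand{\PC}{\textnormal{\textsf{Parallel-Cover}}}
\newcommand{\Search}{\textnormal{\textsf{Search}}}
\newcommand{\Lift}{\textnormal{\textsf{Lift}}}
\newcommand{\LS}{\textnormal{\textsf{Local-Sets}}}
\newcommand{\FP}{\textnormal{\textsf{Fingerprint}}}

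\title{Round Compression for Parallel Vertex Cover Below Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi (arXiv 2017) gave an $O(\log n)$-approximation to minimum vertex cover in $O(\log\log n)$ rounds of \emph{massively parallel computation (MPC)} with $O(n)$ memory per machine. Later work lowered the ratio to $2$, which Behnezhad, Hajiaghayi and Harris (FOCS 2019) obtained by computing a maximal matching.

We show that the same rounds and memory suffice to go below $2$ on all unweighted graphs. For every constant $\delta>0$, we give a randomized algorithm with ratio $2-(\log n)^{-\delta}$. It uses exponential local computation, which the model allows. With polynomial-time machines we obtain $2-\Omega(1/\log n)$. If these machines may also use polynomial scratch space inside a round, we obtain $2-\Omega(1/\sqrt{\log n})$, which matches the best known sequential guarantee up to the hidden constant. Finally, for any constant $\alpha>0$, memory $O(n^{1+\alpha})$ and exponential local computation give a constant ratio smaller than $2$ in $O(1)$ rounds.
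\end{abstract}

\section{Introduction}

Minimum vertex cover was one of the first graph problems studied in the \emph{massively parallel computation (MPC)} model of~\cite{KSV10}. Lattanzi et al.~\cite{LMSV11} obtained a $2$-approximation in $O(1)$ rounds with $n^{1+\Omega(1)}$ memory per machine. For $O(n)$ memory, Assadi~\cite{Assadi17} adapted the round compression method of Czumaj et al.~\cite{CLMMOS18} to get an $O(\log n)$-approximation in $O(\log\log n)$ rounds. With this number of rounds, the ratio was then reduced to $O(1)$ by Assadi et al.~\cite{ABBMS19}, to $2+\varepsilon$ by Ghaffari et al.~\cite{GGKMR18} (see~\cite{GJN20} for weighted graphs), and to $2$ by Behnezhad, Hajiaghayi and Harris~\cite{BHH19}.

The last of these algorithms outputs the endpoints of a maximal matching, and this can be exactly twice the optimum. Sequential algorithms do better. Ratio $2-\Theta(\log\log n/\log n)$ is classical~\cite{BE85,MS85}, and the best known polynomial-time ratio is $2-\Theta(1/\sqrt{\log n})$, due to Karakostas~\cite{Karakostas09}. These algorithms search for odd cycles or solve a semidefinite program on the entire graph. To our knowledge, no comparable ratio was known in $O(\log\log n)$ rounds with linear memory. We prove the following.

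\begin{theorem}\label{thm:main}
For every constant $\delta>0$, a randomized MPC algorithm finds, with high probability, a $\left(2-(\log n)^{-\delta}\right)$-approximate minimum vertex cover of any unweighted graph with $n$ vertices and $m$ edges in $O(\log\log n)$ rounds. It uses $O(n)$ memory per machine, $O(m+n)$ memory in total, and exponential local computation time.
\end{theorem}

The exponential time is spent in a single sequential subroutine. Replacing that subroutine gives efficient algorithms.

\begin{theorem}\label{thm:poly}
With polynomial local computation time, and the rounds, memory and success probability of Theorem~\ref{thm:main}, unweighted minimum vertex cover can be approximated within $2-\Omega(1/\log n)$. The ratio improves to $2-\Omega(1/\sqrt{\log n})$ if each machine may also use polynomial scratch space inside a round. The data that it sends, receives and keeps between rounds is still $O(n)$.
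\end{theorem}

Under the Unique Games Conjecture, no polynomial-time algorithm has a constant ratio below $2$~\cite{KR08}, so the saving in Theorem~\ref{thm:poly} should be expected to vanish as $n$ grows. With exponential local time and memory $O(n^{1+\alpha})$, for any constant $\alpha>0$, our method does give a constant saving in $O(1)$ rounds (Theorem~\ref{thm:large}). Our improvement is in the ratio: we do not reduce the $O(\log\log n)$ round bound. The hidden constants depend on $\delta$ and are very large.

\section{Preliminaries}

\paragraph{Notation.} We write $[k]=\{1,\ldots,k\}$, and $\log$ has base $2$. The input is a simple graph $G=(V,E)$ whose minimum vertex cover has size $\opt$. For a graph $F$ and a vertex set $S$, the induced subgraph is $F[S]$, its number of edges is $e_F(S)$, and $\Gamma_F(S)$ is the set of vertices with a neighbor in $S$. For a nonnegative function $a$ on vertices, $a(S)=\sum_{v\in S}a(v)$, and $\|a\|$ is the sum of all its values. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$. We assume that $n$ exceeds a constant depending on $\delta$; smaller graphs are solved exactly.

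\paragraph{MPC model.} The edges are initially spread over machines with $O(n)$ words of memory each and $O(m+n)$ words in total. A word has $O(\log n)$ bits. In a round, each machine computes on its own data and then sends and receives $O(n)$ words. Local running time is unrestricted unless stated otherwise. Sorting and prefix sums take $O(1)$ rounds and linear total memory~\cite{GSZ11}. So do the usual consequences, such as aggregating values by key or copying a record to all items that request it.

\paragraph{Known results.} Besides the Chernoff, Hoeffding and bounded differences inequalities, we use the following.

\begin{proposition}[{\cite[Theorem 1]{BHH19}}]\label{prop:mm}
With high probability, a maximal matching can be computed in $O(\log\log n)$ rounds with $O(n)$ memory per machine, or in $O(\log(1/\alpha))$ rounds with $O(n^{1+\alpha})$ memory per machine for any $\alpha\in(0,1/2]$. The total memory is linear and the local computation takes polynomial time.
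\end{proposition}

\begin{proposition}[Janson's inequality, {\cite[Theorem 2.14]{JLR00}}]\label{prop:janson}
Let $S$ contain each vertex of a graph $F$ independently, and let $X=e_F(S)$. Let $\overline{\Delta}=\sum\Pr[e\cup f\subseteq S]$, summed over ordered pairs $(e,f)$ of intersecting edges, including $e=f$. Then $\Pr[X\le \Ex X/2]\le\exp\left(-(\Ex X)^2/(8\overline{\Delta})\right)$.
\end{proposition}

\begin{proposition}[\cite{ACMM05}]\label{prop:acmm}
Given a 2-CNF formula on $k$ variables, a randomized polynomial-time algorithm finds an assignment that violates at most $O(\sqrt{\log k})$ times the minimum possible number of clauses.
\end{proposition}

Proposition~\ref{prop:acmm} is needed only for the second ratio in Theorem~\ref{thm:poly}.

\section{A Parallel Algorithm with Ratio Below Two}

We begin with an overview and a comparison with earlier work. We then state the algorithm, bound its ratio, and implement it in the MPC model. The last subsection treats polynomial-time machines and larger memory.

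\subsection{Overview of the Algorithm}

The endpoints of a maximal matching are a poor cover only when the optimum contains about half of them. There are two ways to save in this case. One is to find a large independent set among the endpoints and leave it out of the cover. The other is to find a set of which every cover contains noticeably more than half, take all of it, and $2$-approximate the rest. We use a fractional form of the second option.

\begin{definition}
A nonnegative function $a$ on the vertices of a graph is \emph{$\gamma$-deficient} if $a(I)\le(\frac12-\gamma)\|a\|$ for every independent set $I$.
\end{definition}

Nonnegative combinations of $\gamma$-deficient functions are $\gamma$-deficient. A function that is $\gamma$-deficient in a subgraph remains so in the whole graph when extended by zero. Different machines can therefore find such functions separately and add them up.

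Our main procedure finds either a large independent set or a deficient function of large total weight. In one \emph{iteration}, it samples edges and partitions the vertices randomly among machines. Each machine tries to build a list of independent sets that contains each of its vertices about half of the time. Wherever it fails, it produces deficient weight. The list of the most successful machine is then lifted to the whole graph by means of short descriptions, called fingerprints. The lifted sets need not be independent, but they span only a small fraction of the sampling weight. We raise the sampling probabilities of the edges they span.

A \emph{phase} consists of $h^2$ iterations, for a large constant $h$. At its end we keep only the edges spanned in at least $h$ iterations. This takes the density $d$ of the graph down to at most $d^{42/h}$. Now choose one lifted set from each iteration, and retain the vertices that lie in at least $(h^2+h)/2$ of the chosen sets. Two retained vertices share at least $h$ sets, so no discarded edge joins them.

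This threshold is only about five standard deviations above the guaranteed mean. A phase therefore retains a constant fraction of the vertices, and \emph{this constant does not depend on $h$}. There are $O(1+\log\log n/\log h)$ phases, so the final independent set has density $\Omega\left((\log n)^{-O(1/\log h)}\right)$. Taking $h$ large gives any exponent $\delta$.

\paragraph{Comparison with~\cite{Assadi17,BHH19}.} We share with these papers the random vertex partition of~\cite{CLMMOS18} and the schedule in which degrees drop polynomially in each phase. Their machines commit vertices or matching edges to the solution. In our main procedure, the machines instead produce lists of alternatives, and we choose among them after the last phase. We call the algorithm of~\cite{BHH19} a constant number of times as a black box.

\paragraph{Comparison with~\cite{FLLSTZ23,DGR25}.} Ratios below $2$ with limited information and unrestricted computation are known in other models. Fomin et al.~\cite{FLLSTZ23} obtain ratio $1.721$ with two rounds of oracle calls on instances of size $O(\opt^{3/2})$. Derakhshan, Ghasemi and Rajaraman~\cite{DGR25} obtain ratio $2-2^{1-k}+\varepsilon$ for one-way communication among $k$ parties, with $O_{k,\varepsilon}(n)$-bit messages. In our setting the former instances need not fit on a machine, and the number of parties can be linear in $n$.

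\paragraph{Origin of the tools.} The use of deficient functions is the local ratio method of~\cite{BE85}. Fingerprints come from the container method of Kleitman and Winston~\cite{KW82}. Passing from an independent set of a random induced subgraph to a sparse set of the whole graph goes back to property testing~\cite{GGR98}, where Blais and Seth~\cite{BS23} did it with containers. The edge reweighting is Clarkson's~\cite{Clarkson95}; see~\cite{AKZ19,Assadi24} for its use with few rounds or passes. The local lists are built by regret matching~\cite{HM00}, and the threshold rule is a discrete relative of the rounding in~\cite{KMS98}. Our contribution is a round compression scheme built from these tools whose loss per phase is independent of the progress made in that phase.

\subsection{The Algorithm}

Fix $\delta\in(0,1]$. Choose an integer constant $h\ge 42\cdot2^{22/\delta}$ such that, for $q:=\frac12-\frac2h$,
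\begin{equation}\label{eq:bin}
\Pr\left[\Bin(h^2,q)\ge (h^2+h)/2\right]\ge 2^{-22}.
\end{equation}
Every sufficiently large $h$ works. Indeed, the threshold exceeds the mean by $5h/2$ and the standard deviation is $(1-o(1))h/2$. By the central limit theorem, the left side tends to $\Pr[\mathcal N(0,1)\ge5]>2^{-22}$. Let $\lambda_0$ be the smallest power of two that is at least $24h^4$.

The algorithm is parameterized by a sequential subroutine.

\begin{definition}
A \emph{$\gamma$-test} receives a graph $F$ with at most $n$ vertices and weights $b:V(F)\to\{0,\ldots,n\}$. It returns either an independent set $I$ with $b(I)\ge(\frac12-\frac1{2h})\|b\|$, or a nonzero integer-valued function $b'\le b$ that is $\gamma$-deficient in $F$.
\end{definition}

Exhaustive search is a $\frac1{2h}$-test that runs in linear space: return a maximum weight independent set if it is heavy enough, and return $b$ otherwise.

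For $D\subseteq V$, let $\Ext(D)$ be the vertex cover formed by $D$ and the endpoints of a maximal matching of $G[V\setminus D]$.

\begin{algbox}
$\PC(G)$. Computes a vertex cover of $G$.
\begin{enumerate}
\item Compute a maximal matching $M$. Let $Z=V(M)$ and $\mu=|M|$.
\item Compute a maximal matching $M'$ among the edges between $Z$ and $V\setminus Z$. Let $D_1=Z\cap V(M')$. Record the candidates $Z$ and $\Ext(D_1)$.
\item If $|M'|\le\mu$, run $\Search(H)$ on $H=G[Z\setminus D_1]$.
\begin{enumerate}
\item If it returns an independent set $J$, record the candidate $(Z\cup V(M'))\setminus J$.
\item If it returns a function $a$, form $D_2$ by including each $v\in V(H)$ independently with probability $a(v)/2$. Record the candidate $\Ext(D_2)$.
\end{enumerate}
\item Return the smallest candidate.
\end{enumerate}
\end{algbox}

We may assume that $\mu\ge n^{1/4}$, by the following preprocessing. Suppose $\mu<n^{1/4}$. Since $\opt\le2\mu$, the vertices of degree more than $2\mu$ lie in every minimum cover. Take them into the solution, delete them, and delete isolated vertices. The remaining graph has at most $4\mu^2\le4\sqrt n$ edges. If it is empty we are done. Otherwise run the algorithm on $\lceil n^{1/4}\rceil$ disjoint copies of it, padded to $n$ vertices, and use the copy that receives the smallest cover. Every maximal matching of the new graph has at least $n^{1/4}$ edges, and the ratio is preserved.

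From now on $N=|V(H)|$, so $n^{1/4}\le N\le n$. The procedure \Search{} and its subroutines share a function $a$ on $V(H)$ and a set $L$ of \emph{live} vertices. A vertex $v$ is \emph{exhausted} if $a(v)\ge1$.

\begin{algbox}
$\Search(H)$. Finds an independent set or a deficient function.
\begin{enumerate}
\item Set $a=0$, $L=V(H)$ and $E_1=E(H)$.
\item For $i=1,2,\ldots$, as long as $|E_i|>\lambda_0^h\, n$, run \emph{phase} $i$:
\begin{enumerate}
\item Let $\lambda_i$ be the smallest power of two with $\lambda_i^hN\ge|E_i|$. Set $c(e)=0$ for $e\in E_i$.
\item For \emph{iterations} $t=1,\ldots,h^2$:
\begin{enumerate}
\item Sample each $e\in E_i$ independently with probability $p(e)=\lambda_i^{c(e)-h}$.
\item Remove from $L$ all vertices incident to more than $\lambda_i^{22}$ sampled edges. Let $F$ be the graph of sampled edges induced on $L$.
\item Let $(C_{i,t,1},\ldots,C_{i,t,\lambda_i})=\Lift(F,\lambda_i)$.
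\item Add one to $c(e)$ for each $e\in E_i$ with $c(e)<h$ that lies inside some $C_{i,t,r}$.
\end{enumerate}
\item Let $E_{i+1}=\{e\in E_i:c(e)=h\}$.
\end{enumerate}
\item Let $\tau$ be the number of phases run, and let $F^*$ be the graph induced on $L$ by $E_{\tau+1}$. On one machine, compute $(U^*;I^*_1,\ldots,I^*_{\lambda_0})=\LS(F^*,\lambda_0)$. Remove $U^*$ from $L$.
\item If $\|a\|\ge N/4$, return $a$. Otherwise choose indices $r(i,t)\in[\lambda_i]$ and $r^*\in[\lambda_0]$ by the greedy rule in the proof of Lemma~\ref{lem:round}. Return the set $J$ of all $v\in L\cap I^*_{r^*}$ such that
\[
\left|\{t: v\in C_{i,t,r(i,t)}\}\right|\ge (h^2+h)/2\qquad\text{for every } i\in[\tau].
\]
\end{enumerate}
\end{algbox}

\begin{algbox}
$\Lift(F,\lambda)$. Finds sparse sets that contain each surviving vertex almost half of the time.
\begin{enumerate}
\item Let $g=\lambda^{11}$. Put each vertex of $F$ independently and uniformly in one of $S^{(1)},\ldots,S^{(g)}$.
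\item For all $j\in[g]$ in parallel, compute $(U^{(j)};I^{(j)}_1,\ldots,I^{(j)}_\lambda)=\LS(F[S^{(j)}],\lambda)$.
\item Choose $j$ minimizing $|U^{(j)}|$. For $r\in[\lambda]$, let
\[
T_r=\FP(F[S^{(j)}],I_r^{(j)},\lambda),\qquad C_r=V(F)\setminus\Gamma_F(T_r).
\]
\item Let $B$ be the set of vertices of $F$ that lie in fewer than $q\lambda$ of the sets $C_r$. Remove $B$ and all exhausted vertices from $L$. Return $(C_1,\ldots,C_\lambda)$.
\end{enumerate}
\end{algbox}

The last two subroutines each run on a single machine.

\begin{algbox}
$\LS(F,\lambda)$. Builds a list of independent sets and updates $a$.
\begin{enumerate}
\item Set $z(v)=0$ for all $v\in V(F)$. For $r=1,\ldots,\lambda$:
\begin{enumerate}
\item Let $b(v)=0$ if $v$ is exhausted, and $b(v)=\max\{z(v),0\}$ otherwise. Run the $\gamma$-test on $(F,b)$.
\item If it returns a function $b'$, set $a\leftarrow a+b'/(h\lambda)$ and go back to (a).
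\item Otherwise call its output $I_r$. Set $z(v)\leftarrow z(v)+(h-1)-2h\cdot\mathbf 1[v\in I_r]$ for all $v$.
\end{enumerate}
\item Let $U$ consist of the vertices of $F$ that are exhausted or lie in fewer than $(\frac12-\frac1h)\lambda$ of the sets $I_r$. Return $(U;I_1,\ldots,I_\lambda)$.
\end{enumerate}
\end{algbox}

\begin{algbox}
$\FP(F,I,\lambda)$. Finds a short approximate description of an independent set $I$.
\begin{enumerate}
\item Set $T=\emptyset$ and $C=V(F)$.
\item While some $u\in V(F)$ has at least $\lambda^5$ neighbors in $C$, at most a $1/\lambda$ fraction of which are in $I$, add $u$ to $T$ and remove its neighbors from $C$.
\item Return $T$.
\end{enumerate}
\end{algbox}

Write $d_i=|E_i|/N$. In each phase that is run, $\lambda_0^h<d_i\le N$, and therefore
\begin{equation}\label{eq:lambda}
2\lambda_0\le\lambda_i\le 2d_i^{1/h}\le d_i^{2/h}\le N^{1/50}.
\end{equation}
In particular, the weights passed to the test are integers of size at most $h\lambda\le n$, as required. The guarantee of the algorithm is as follows.

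\begin{theorem}\label{thm:ratio}
Given a $\gamma$-test with $\gamma=\Omega(1/\log n)$, with high probability $\PC(G)$ returns a vertex cover of size at most $(2-\theta/8)\cdot\opt$, where
\[
\theta:=\min\left\{2^{-26}(\log n)^{-\delta},\ \gamma/8\right\}.
\]
\end{theorem}

\subsection{Approximation Guarantee}

We analyze the procedures from the innermost to the outermost. Throughout, $\lambda_0\le\lambda\le N^{1/50}$.

\begin{lemma}\label{lem:local}
Let $F$ be a subgraph of $H$ with $\nu$ vertices. Then $\LS(F,\lambda)$ preserves the invariant that $a$ is $\gamma$-deficient in $H$ with values in $[0,2]$. It calls the test at most $2h\lambda\nu+\lambda$ times. At most $4h^2\nu/\lambda$ vertices of $U$ are not exhausted.
\end{lemma}
\begin{proof}
An update adds a $\gamma$-deficient function to $a$. It changes only values smaller than $1$, each by at most $1$, since $b'\le b\le h\lambda$. It also increases $a(V(F))$ by at least $1/(h\lambda)$. This proves the first two statements.

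Write $x^+=\max\{x,0\}$. Let $\Phi_r$ be the sum of $(z(v)^+)^2$ over the unexhausted vertices, just after $z$ is updated with $I_r$, and let $\Phi_0=0$. Let $y(v)\in\{h-1,-h-1\}$ be the change in $z(v)$ in this update, and let $b$ be the weights for which $I_r$ was returned. We have $((z+y)^+)^2\le(z^++y)^2$ for all reals $z,y$, and the set of unexhausted vertices only shrinks. Hence
\[
\Phi_r\le\Phi_{r-1}+2\sum_v b(v)y(v)+4h^2\nu .
\]
The sum equals $(h-1)\|b\|-2h\,b(I_r)$, which is nonpositive by the definition of a test. Thus $\Phi_\lambda\le4h^2\lambda\nu$. A vertex in fewer than $(\frac12-\frac1h)\lambda$ sets ends with $z(v)>(h-1)\lambda-(h-2)\lambda=\lambda$. So at most $\Phi_\lambda/\lambda^2\le 4h^2\nu/\lambda$ unexhausted vertices belong to $U$.
\end{proof}

\begin{lemma}\label{lem:finger}
Let $I$ be an independent set in a graph $F$ with $\nu$ vertices. Let $T=\FP(F,I,\lambda)$ and $C=V(F)\setminus\Gamma_F(T)$. Then
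\[
|T|\le\nu/\lambda^5,\qquad |I\setminus C|\le\nu/\lambda,\qquad e_F(C)\le\lambda^6\nu .
\]
\end{lemma}
\begin{proof}
Each step removes at least $\lambda^5$ vertices from $C$, and at most a $1/\lambda$ fraction of them are in $I$. This gives the first two bounds.

Let $\deg(u,X)$ be the number of neighbors of $u$ in $X$. At termination, every vertex satisfies $\deg(u,C)\le\lambda^5+\lambda\deg(u,C\cap I)$. For $u\in I$ the last term is zero. Summing over $u\in C$,
\[
2e_F(C)\le\lambda^5\nu+\lambda\sum_{w\in C\cap I}\deg(w,C)\le\lambda^5\nu+\lambda^6\nu.\qedhere
\]
\end{proof}

The next lemma transfers these local guarantees from one part to the whole graph.

\begin{lemma}\label{lem:lift}
Let $F$ be a subgraph of $H$ on vertex set $L$, with maximum degree at most $\lambda^{22}$ and no exhausted vertex. With probability $1-\exp(-N^{\Omega(1)})$, the call $\Lift(F,\lambda)$ satisfies:
\begin{enumerate}
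\item every $F[S^{(j)}]$ has at most $2N/g$ vertices and at most $N$ edges;
\item $e_F(C_r)<\lambda^{18}N$ for every $r\in[\lambda]$;
\item at most $2x+(4h^2+2h+1)N/\lambda$ vertices leave $L$, where $x$ is the number of vertices that become exhausted during the call.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $T\subseteq V(F)$ \emph{short} if $|T|\le2N/\lambda^{16}$, and put $C(T)=V(F)\setminus\Gamma_F(T)$. For a tuple $\mathcal T=(T_1,\ldots,T_\lambda)$ of short sets, let $B(\mathcal T)$ be the set of vertices of $F$ in fewer than $q\lambda$ of the sets $C(T_r)$. These families of sets depend on $F$ but not on the random partition.

\begin{claim}\label{clm:uniform}
With probability $1-\exp(-N^{\Omega(1)})$, every part $S=S^{(j)}$ has the following properties.
\begin{itemize}
\item[(a)] $|S|\le2N/g$ and $e_F(S)\le N$.
\item[(b)] Every short $T$ with $e_F(C(T))\ge\lambda^{18}N$ has $e_F(C(T)\cap S)>N/(2\lambda^4)$.
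\item[(c)] Every tuple $\mathcal T$ of short sets has $|B(\mathcal T)|\le g\,|B(\mathcal T)\cap S|+N/\lambda$.
\end{itemize}
\end{claim}
\begin{proof}
Fix $j$. The set $S$ contains each vertex independently with probability $1/g$, and the maximum degree of $F$ is at most $g^2$. Thus $\Ex|S|\le N/g$ and $\Ex\, e_F(S)\le N/2$. By the Chernoff and bounded differences inequalities, (a) fails with probability at most $\exp(-N/(3g))+\exp(-N/(2\lambda^{44}))$.

The number of short sets is at most
\begin{equation}\label{eq:count}
\left(e\lambda^{16}/2\right)^{2N/\lambda^{16}}\le\exp\left(\frac{34N\ln\lambda}{\lambda^{16}}\right)\le\exp\left(\frac{N}{48\lambda^{15}}\right),
\end{equation}
where the last step uses $\lambda\ge\lambda_0$.

For (b), fix $T$ with $e_F(C(T))\ge\lambda^{18}N$ and let $X=e_F(C(T)\cap S)$. Then $\Ex X=e_F(C(T))/g^2\ge N/\lambda^4$. An edge meets at most $2g^2$ other edges, and two distinct intersecting edges both lie in $S$ with probability $g^{-3}$. Hence $\overline\Delta\le(1+2g)\,\Ex X\le3g\,\Ex X$. Proposition~\ref{prop:janson} gives
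\[
\Pr\left[X\le \frac{N}{2\lambda^4}\right]\le\exp\left(-\frac{\Ex X}{24g}\right)\le\exp\left(-\frac N{24\lambda^{15}}\right).
\]
By~\eqref{eq:count}, (b) fails with probability at most $\exp(-N/(48\lambda^{15}))$.

For (c), fix $\mathcal T$. The variable $|B(\mathcal T)\cap S|$ is binomial with mean $|B(\mathcal T)|/g\le N/g$. It falls more than $N/(g\lambda)$ below its mean with probability at most $\exp(-N/(2g\lambda^2))=\exp(-N/(2\lambda^{13}))$. By~\eqref{eq:count} there are at most $\exp(N/(48\lambda^{14}))$ tuples. So (c) fails with probability at most $\exp(-N/(4\lambda^{13}))$.

Since $\lambda\le N^{1/50}$, a union bound over the $g$ parts completes the proof.
\end{proof}

Assume the event of the claim. Part 1 is (a). Let $j$ be the index chosen by \Lift, and let $S=S^{(j)}$. By Lemma~\ref{lem:finger}, $|T_r|\le|S|/\lambda^5\le2N/\lambda^{16}$, so each $T_r$ is short. As $T_r\subseteq S$, we have $C_r\cap S=S\setminus\Gamma_{F[S]}(T_r)$. The same lemma therefore gives
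\[
e_F(C_r\cap S)\le\lambda^6|S|\le 2N/\lambda^5\le N/(2\lambda^4).
\]
Part 2 now follows from (b).

A vertex of $(B\cap S)\setminus U^{(j)}$ lies in at least $(\frac12-\frac1h)\lambda$ of the sets $I_r^{(j)}$ and in fewer than $(\frac12-\frac2h)\lambda$ of the sets $C_r$. So it lies in $I^{(j)}_r\setminus C_r$ for more than $\lambda/h$ indices $r$. Lemma~\ref{lem:finger} gives $\sum_r|I^{(j)}_r\setminus C_r|\le|S|$, and hence
\[
|B\cap S|\le|U^{(j)}|+h|S|/\lambda .
\]
By the choice of $j$ and Lemma~\ref{lem:local}, $g|U^{(j)}|\le\sum_{j'}|U^{(j')}|\le x+4h^2N/\lambda$. Together with (a) and (c), this yields $|B|\le x+(4h^2+2h+1)N/\lambda$. Adding the $x$ exhausted vertices proves part 3.
\end{proof}

Exhausted vertices leave $L$ at the end of the call in which they become exhausted. Thus Lemma~\ref{lem:lift} applies to each call made by \Search, conditionally on everything that precedes the call. We next bound the progress of a phase.

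\begin{lemma}\label{lem:phase}
With high probability, the conclusions of Lemma~\ref{lem:lift} hold in all iterations, each iteration of phase $i$ removes at most $N/\lambda_i$ vertices for having high degree, and $|E_{i+1}|\le\lambda_i^{21}N$ for all $i\in[\tau]$. In this event,
\[
2^{22(\tau-1)}\le(\log n)^{\delta}\qquad\text{and}\qquad\sum_{i=1}^{\tau}\frac1{\lambda_i}\le\frac1{\lambda_0}.
\]
\end{lemma}
\begin{proof}
Fix a phase $i$, and write $\lambda=\lambda_i$ and $P=\sum_{e\in E_i}p(e)$. Initially $P\le N$. We show by induction that each iteration increases $P$ by at most $2\lambda^{20}N$, so that throughout the phase
\begin{equation}\label{eq:P}
P\le N+2h^2\lambda^{20}N\le\lambda^{21}N/4 .
\end{equation}

Consider an iteration at whose start~\eqref{eq:P} holds. By the Chernoff bound, at most $\lambda^{21}N/2$ edges are sampled, except with probability $e^{-N}$. Then at most $N/\lambda$ vertices have more than $\lambda^{22}$ sampled edges.

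For $C\subseteq V(H)$, let $P(C)$ be the sum of $p(e)$ over the edges of $E_i$ inside $C$. If $P(C)\ge2\lambda^{18}N$, then fewer than $\lambda^{18}N$ of these edges are sampled with probability at most $\exp(-\lambda^{18}N/4)$. A union bound shows that, except with probability $e^{-N}$, this happens for none of the $2^N$ sets $C$. Each set $C_r$ returned by \Lift{} is contained in $V(F)$, so all sampled edges inside it belong to $F$. Lemma~\ref{lem:lift} now implies $P(C_r)<2\lambda^{18}N$. There are $\lambda$ such sets, and the weight of an edge inside one of them is multiplied by at most $\lambda$. The increase in $P$ is thus at most $2\lambda^{20}N$, completing the induction.

Every edge of $E_{i+1}$ ends the phase with $p(e)=1$, so $|E_{i+1}|\le\lambda_i^{21}N$. By~\eqref{eq:lambda}, for $i<\tau$,
\begin{equation}\label{eq:shrink}
\log d_{i+1}\le\frac{42}h\log d_i\le2^{-22/\delta}\log d_i .
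\end{equation}
If $\tau\ge1$, then $\log d_1\le\log n$ and $\log d_\tau\ge1$, which gives the bound on $\tau$. For $\tau=0$ the bound is trivial. Also $\lambda_i^{21}\le(\lambda_i/2)^h$, so $\lambda_{i+1}\le\lambda_i/2$. Since every $\lambda_i$ with $i\in[\tau]$ is at least $2\lambda_0$, the bound on the sum follows.

Each iteration fails with probability $\exp(-N^{\Omega(1)})$ given that no earlier one failed. Only $O(\log\log n)$ iterations can take place before the first failure. As $N\ge n^{1/4}$, with high probability none fails.
\end{proof}

We assume the event of Lemma~\ref{lem:phase} from now on.

\begin{lemma}\label{lem:round}
$\Search(H)$ returns either a $\gamma$-deficient function $a:V(H)\to[0,2]$ with $\|a\|\ge N/4$, or an independent set $J$ of $H$ with
\[
|J|\ge 2^{-22\tau}N/16\ge2^{-26}N/(\log n)^{\delta}.
\]
\end{lemma}
\begin{proof}
If $\|a\|\ge N/4$, Lemma~\ref{lem:local} gives the first outcome. Suppose that $\|a\|<N/4$.

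\emph{Many vertices stay live.} Fewer than $N/4$ vertices are ever exhausted. By Lemmas~\ref{lem:lift} and~\ref{lem:phase}, an iteration of phase $i$ that exhausts $x$ vertices removes at most $2x+5h^2N/\lambda_i$ vertices from $L$. Step 3 removes the vertices it exhausts and at most $4h^2N/\lambda_0$ others. The number of removed vertices is therefore at most
\[
2\cdot\frac N4+\sum_{i=1}^{\tau}\frac{5h^4N}{\lambda_i}+\frac{4h^2N}{\lambda_0}\le\frac N2+\frac{6h^4N}{\lambda_0}\le\frac{3N}4 .
\]
So the final set $L$ has at least $N/4$ vertices. Each of them lies in at least a $q$ fraction of the sets of every iteration, and in at least a quarter of the sets $I^*_r$.

\emph{The set $J$ is independent for any choice of indices.} Suppose $u,v\in J$ and $uv\in E_1$. In each phase, $u$ and $v$ each lie in at least $(h^2+h)/2$ of the $h^2$ chosen sets. They therefore lie together in the chosen sets of at least $h$ different iterations. Thus $uv\in E_i$ implies $uv\in E_{i+1}$. It follows that $uv$ is an edge of $F^*$, which contradicts $u,v\in I^*_{r^*}$.

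\emph{The greedy rule.} For $0\le t\le h^2$, define
\[
\psi_t(k)=\Pr\left[k+\Bin(h^2-t,q)\ge(h^2+h)/2\right].
\]
Each $\psi_t$ is nondecreasing, and $\psi_{t-1}(k)=q\,\psi_t(k+1)+(1-q)\,\psi_t(k)$. Start with $X=L$ and treat the phases in order. In phase $i$, choose $r(i,1),\ldots,r(i,h^2)$ one at a time. When choosing $r(i,t)$, let $k_v$ count the sets already chosen in this phase that contain $v$, and pick the index $r$ that maximizes
\begin{equation}\label{eq:score}
\sum_{v\in X}\psi_t\left(k_v+\mathbf 1[v\in C_{i,t,r}]\right).
\end{equation}
Every $v\in X$ lies in at least a $q$ fraction of these sets. Hence the average of~\eqref{eq:score} over $r$ is at least $\sum_{v\in X}\psi_{t-1}(k_v)$, and the sum never decreases as $t$ grows. It starts at $\psi_0(0)|X|\ge2^{-22}|X|$ by~\eqref{eq:bin}. At $t=h^2$ it equals the number of vertices of $X$ that meet the threshold in this phase. Replace $X$ by the set of those vertices.

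After all phases, $|X|\ge2^{-22\tau}N/4$. Choose $r^*$ to maximize $|X\cap I^*_{r^*}|$. Then $J=X\cap I^*_{r^*}$ has size at least $|X|/4$. The last inequality of the lemma follows from Lemma~\ref{lem:phase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The candidates $Z$ and $\Ext(D)$ are vertex covers. The complement of $(Z\cup V(M'))\setminus J$ is the union of $J$ and $V\setminus(Z\cup V(M'))$. Both sets are independent, and an edge between them could be added to $M'$. So this candidate is also a cover.

Fix a minimum vertex cover $\Os$, and let $\gain(D)=|D\cap\Os|-|D\setminus\Os|$. A matching of $G[V\setminus D]$ has at most $|\Os\setminus D|$ edges, so
\begin{equation}\label{eq:ext}
|\Ext(D)|\le|D|+2|\Os\setminus D|=2\,\opt-\gain(D).
\end{equation}
Let $\beta=\theta/4$. We show that some candidate has size at most $2\,\opt-\beta\mu$. This suffices because $\mu\ge\opt/2$.

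If $\opt\ge(1+\beta)\mu$, then $|Z|=2\mu\le2\,\opt-2\beta\mu$. So assume $\opt<(1+\beta)\mu$. Since $\Os$ contains at least $\mu$ vertices of $Z$, we get $|\Os\setminus Z|<\beta\mu$.

Suppose next that $|M'|\ge3\beta\mu$. Each vertex of $D_1\setminus\Os$ is matched by $M'$ to a distinct vertex of $\Os\setminus Z$. Hence $\gain(D_1)\ge|M'|-2\beta\mu\ge\beta\mu$, and $\Ext(D_1)$ is small enough by~\eqref{eq:ext}.

Finally, suppose that $|M'|<3\beta\mu$. Then \Search{} is run, and $N=2\mu-|M'|\ge\mu$. If it returns $J$, then $|J|\ge\theta\mu=4\beta\mu$ by Lemma~\ref{lem:round}. The corresponding candidate has size
\[
2\mu+|M'|-|J|\le2\mu-\beta\mu\le2\,\opt-\beta\mu .
\]
If it returns $a$, then, as $V(H)\setminus\Os$ is independent,
\[
\Ex[\gain(D_2)]=\tfrac12\left(\|a\|-2a(V(H)\setminus\Os)\right)\ge\gamma\|a\|\ge\gamma N/4 .
\]
By Hoeffding's inequality, $\gain(D_2)\ge\gamma N/8\ge\beta\mu$ except with probability $\exp(-\gamma^2N/32)=\exp(-n^{\Omega(1)})$. Now~\eqref{eq:ext} applies to $\Ext(D_2)$.
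\end{proof}

\subsection{MPC Implementation of \texorpdfstring{\PC}{Parallel-Cover}}

\begin{lemma}\label{lem:mpc}
With high probability, \PC{} runs in $O(\log\log n)$ rounds with $O(n)$ memory per machine and $O(m+n)$ memory in total, not counting the workspace of the test. The local computation consists of polynomially many calls to the test and polynomial additional time.
\end{lemma}
\begin{proof}
Outside \Search, the algorithm computes $O(1)$ maximal matchings by Proposition~\ref{prop:mm} and performs $O(1)$ sorting and aggregation steps. We show that \Search{} takes $O(\tau+1)$ rounds. Lemma~\ref{lem:phase} gives $\tau=O(\log\log n)$.

Consider an iteration of phase $i$, with $\lambda=\lambda_i$. By~\eqref{eq:lambda},
\begin{equation}\label{eq:room}
\lambda^{22}N\le d_i^{44/h}N\le|E_i|\le m .
\end{equation}
We split the work into tasks of $O(N)$ words, several of which may share a machine. Sampling and counting degrees take $O(1)$ rounds. Each value of $a$ fits in $O(1)$ words, because the denominators $h\lambda$ used in the updates all divide the largest one.

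By Lemma~\ref{lem:lift}, each graph $F[S^{(j)}]$ has size $O(N)$, and its $\lambda$ independent sets take $O(\lambda N/g)=O(N)$ words. So the calls to \LS{} and \FP{} form $g$ tasks, of total size $O(m)$ by~\eqref{eq:room}. To compute the sets $C_r$, make $\lambda$ copies of the at most $\lambda^{21}N$ edges of $F$, and mark the neighbors of $T_r$ in copy $r$. These copies also fit by~\eqref{eq:room}. The set $B$ is found by aggregation.

To update the counters, we must decide for each edge of $E_i$ whether its endpoints share a set $C_r$. Divide $V(H)$ into $\lambda$ groups of at most $\lceil N/\lambda\rceil$ vertices. Sort the edges by the pair of groups containing their endpoints, and cut each class into chunks of at most $N$ edges. There are at most $|E_i|/N+\lambda^2=O(m/N)$ chunks. A chunk needs only the $\lambda$-bit membership vectors of the vertices in two groups, which is $O(N)$ bits. Copying these vectors to the chunks takes $O(1)$ rounds and $O(m)$ memory.

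The graph $F^*$ has at most $\lambda_0^hn=O(n)$ edges, so step 3 fits on one machine. Keeping all the sets $C_{i,t,r}$ until step 4 takes $\sum_i h^2\lambda_iN=O(m)$ words, as the $\lambda_i$ decrease geometrically. For each greedy choice, copy $X$ and the counts $k_v$ to $\lambda_i$ tasks, evaluate~\eqref{eq:score} for one index in each task, and take the maximum. The values of $\psi_t$ are rationals of constant size. Each of the $h^2\tau+1$ choices thus takes $O(1)$ rounds.

The bound on local time follows from Lemma~\ref{lem:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta\le1$. Run \PC{} with parameter $\delta/2$ and the exhaustive test, which has constant $\gamma$ and linear workspace. Theorem~\ref{thm:ratio} gives ratio $2-\Omega((\log n)^{-\delta/2})$. This is at most $2-(\log n)^{-\delta}$ for large $n$. Lemma~\ref{lem:mpc} gives the resource bounds.
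\end{proof}

\subsection{Extensions to Polynomial Time and Larger Memory}

\paragraph{Polynomial-time machines.} We need only replace the test. Both replacements adapt standard sequential arguments. The first uses odd cycles and ball growing, as in~\cite{BE85,MS85}. The second uses the Nemhauser--Trotter decomposition~\cite{NT75} and the known connection between vertex cover and 2-CNF deletion in graphs with a perfect matching.

\begin{lemma}\label{lem:tests}
For constant $h$, there is a deterministic $\Omega(1/\log n)$-test that uses polynomial time and linear space. There is also a randomized polynomial-time $\Omega(1/\sqrt{\log n})$-test that is correct with high probability.
\end{lemma}
\begin{proof}
In both tests, first discard the vertices of weight zero.

\emph{First test.} Let $\ell=\lceil3h\log n\rceil$. Use breadth-first search from every vertex to look for an odd cycle of length at most $2\ell+1$. If there is one, return the indicator of its vertex set, which is $\frac1{4\ell+2}$-deficient.

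Otherwise pick a vertex, and let $W_k$ be the ball of radius $k$ around it. Since $b(W_0)\ge1$ and $(1+1/h)^\ell>n^2\ge\|b\|$, some $k<\ell$ has $b(W_{k+1})\le(1+1/h)\,b(W_k)$. The graph $F[W_k]$ is bipartite, as an edge inside a layer would give a short odd cycle. Add its heavier side to $I$, delete $W_{k+1}$, and repeat on the remaining graph. The resulting set is independent, and
\[
b(I)\ge\frac{\|b\|}{2(1+1/h)}\ge\left(\frac12-\frac1{2h}\right)\|b\|.
\]

\emph{Second test.} Compute a half-integral optimum of the vertex cover linear program with weights $b$~\cite{NT75}. Let $V_0,Q,V_1$ be the sets of vertices with values $0,\frac12,1$. The set $V_0$ is independent and has no neighbor in $Q$. Comparison with the all-$\frac12$ solution gives $b(V_0)\ge b(V_1)$. The all-$\frac12$ solution is optimal on $F[Q]$, since a cheaper one could be substituted for it. By duality and the half-integrality of the dual, we can compute integers $y_e\ge0$ on the edges of $F[Q]$ with $\sum_{e\ni v}y_e=2b(v)$ for all $v\in Q$.

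Form a 2-CNF formula with a variable for each vertex of $Q$. For each edge $uv$ of $F[Q]$, include $y_{uv}$ copies of $(u\vee v)$ and $b(Q)+1$ copies of $(\neg u\vee\neg v)$. If the true variables form an independent set $I$, exactly $b(Q)-2b(I)$ clauses are violated. Repetitions can be eliminated by replacing each copy of a clause $(x\vee x')$ with $(x\vee w)\wedge(\neg w\vee x')$ for a new variable $w$. This preserves the optimum, and restricting an assignment to the old variables does not increase its cost. The formula has polynomial size. Hence Proposition~\ref{prop:acmm}, amplified by repetition, gives a $\rho$-approximate assignment with $\rho=O(\sqrt{\log n})$.

Suppose this assignment violates at most $b(Q)/h$ clauses. Then it violates no clause $(\neg u\vee\neg v)$, so its true variables form an independent set $I$ with $b(I)\ge(\frac12-\frac1{2h})b(Q)$. Return $I\cup V_0$, which is heavy enough because $b(V_0)\ge\frac12b(V_0\cup V_1)$.

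Otherwise $Q\neq\emptyset$, and every assignment violates more than $b(Q)/(h\rho)$ clauses. Every independent set $I\subseteq Q$ then has $b(I)\le(\frac12-\frac1{2h\rho})b(Q)$. Return the function that equals $b$ on $Q$ and zero elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Theorem~\ref{thm:ratio} and Lemma~\ref{lem:mpc} with $\delta=1/2$ and each test of Lemma~\ref{lem:tests}. The test is called polynomially many times, so with high probability all calls are correct. Only the second test needs additional scratch space.
\end{proof}

\paragraph{Larger memory.} With more memory, the phases can stop earlier and fewer vertices are lost in the rounding.

\begin{theorem}\label{thm:large}
Fix a constant $\delta\in(0,1]$, and let $1/\log n\le\alpha\le1/2$. With $O(n^{1+\alpha})$ memory per machine and exponential local time, a randomized MPC algorithm finds a $(2-\Omega(\alpha^{\delta}))$-approximate minimum vertex cover of any unweighted graph in $O(\log(1/\alpha))$ rounds, with high probability. The hidden constants do not depend on $\alpha$.
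\end{theorem}
\begin{proof}
In \Search, run phase $i$ only while $|E_i|>\lambda_0^h\,n^{1+\alpha}$. The graph $F^*$ still fits on one machine, and~\eqref{eq:lambda} still holds, so the analysis of each phase is unchanged. If any phase is run, then $\log d_\tau\ge\alpha\log n$. Thus~\eqref{eq:shrink} gives $2^{22(\tau-1)}\le\alpha^{-\delta}$, and in particular $\tau=O(\log(1/\alpha))$. The independent set in Lemma~\ref{lem:round} now has size at least $2^{-26}\alpha^\delta N$. With the exhaustive test, the proof of Theorem~\ref{thm:ratio} applies with $\theta=\min\{2^{-26}\alpha^\delta,1/(16h)\}$. The maximal matchings take $O(\log(1/\alpha))$ rounds by Proposition~\ref{prop:mm}.
\end{proof}

\end{document}
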